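# A Short Proof of Graph Recovery under the Graphical Fermat's Principle

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the graph recovery theorem of Lu and Liu (2015), which asserts that a greedy algorithm consistently estimates a triangle-free graph from an estimated Fermat metric. We give a short proof based on one min-max quantity for each pair of nodes. Read literally, the theorem is false: the algorithm fails for an Ising model on the five-cycle, even with exact input. Our proof identifies a necessary and sufficient condition for recovery, and it improves the prefactor of the error bound from $d^4$ to $\binom d2$. After a one-line change to the algorithm, the same proof covers every connected triangle-free graph and every Fermat metric.

## 1 Introduction

An undirected graphical model records the conditional independence structure of a random vector $\boldsymbol X=(X_1,\ldots,X_d)^T$ in a graph $G=(V,E)$. A common way to learn $G$ from $n$ observations is to estimate a dissimilarity $d_{ij}$ for each pair of variables and pass these numbers to a combinatorial algorithm.

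For trees, Chow and Liu (1968) use a spanning tree algorithm. Liu et al. (2011) prove the consistency of a nonparametric version under a gap condition on the comparisons that affect the output, and Tan et al. (2011) show that a single crossover of two pairs determines the error exponent for discrete models. For loopy graphs, Anandkumar and Valluvan (2013) merge local trees under a girth condition. The ARACNE algorithm of Margolin et al. (2006) instead deletes the weakest pair of every triple, which is the rule defining the relative neighborhood graph of Toussaint (1980). Their Theorem 3 treats exactly known mutual information. It shows that monotonicity along shortest paths excludes false edges, and that recovery is then exact when no true edge is the weakest pair of a triple.

Lu and Liu (2015) formalize such monotonicity as the graphical Fermat's principle. Their minimum triangle-free graph (MTG) algorithm applies the same deletion rule greedily. Their main result, Theorem 3.6, asserts that MTG is consistent in high dimensions under a gap condition and a concentration inequality. Their proof treats exact input by induction over the iterations, and then takes a union bound over pairs of pairs. It restricts this bound to a "crucial set" without an argument. One is needed, since that set is defined by single flips of the order and an estimator can make many flips at once.

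In this paper, we base the whole analysis on the number
$$m_{ij}=\min_{k\ne i,j}\max(d_{ik},d_{jk}).$$
The proof has three steps. First, the Fermat property gives the sign of $d_{ij}-m_{ij}$, which decides whether $ij$ is kept. This step follows the idea of Margolin et al. (2006). Second, one exchange in the sorted list shows that $|d_{ij}-m_{ij}|$ is at least the crucial gap. This is the new step. Third, perturbing each entry by at most $L$ moves $m_{ij}$ by at most $L$, so a union bound over single pairs finishes the proof. We need no induction, no control of the estimated order, and no external result.

The theorem cannot be proved exactly as printed, because it is false. We use the constants that the original proof requires and assume that $G$ is connected, which is necessary. We then prove the conclusion in every case where it holds. This includes all bipartite graphs. It also includes all triangle-free graphs if the variational property of the metric is taken in the form appearing in Appendix A of Lu and Liu (2015). Under their printed definition, a small change to MTG recovers all connected triangle-free graphs.

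### 1.1 Paper Organization

Section 2 recalls Fermat metrics. Section 3 states the recovery theorem, and Section 4 treats the modified algorithm. Section 5 shows that the corrections to the printed statement are needed. The complete proof of the main theorem consists of Proposition 2.2, the rule (3.1) and Appendix A.

## 2 Preliminaries and Notations

Let $G=(V,E)$ be a connected graph with $d\ge3$ nodes. A *pair* $e=ij$ is an unordered pair of distinct nodes, and an *edge* is a pair in $E$. We write $\operatorname{dist}(i,j)$ for the graph distance and $\operatorname{Path}(i,j)$ for the set of edges lying on at least one shortest path from $i$ to $j$. The graph, its size and the metric may all depend on $n$.

### 2.1 Fermat Metric and Equidistance Condition

**Definition 2.1** (Fermat Metric (Lu and Liu, 2015)). A family of real numbers $\{d_e\}$ indexed by the pairs is a Fermat metric for $G$ if
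$$\operatorname{Path}(u,v)\subsetneq\operatorname{Path}(i,j)\quad\text{implies}\quad d_{uv}<d_{ij}.\tag{2.1}$$

We use only the following consequence.

**Proposition 2.2.** Let $\{d_e\}$ be a Fermat metric. If $k\ne i,j$ lies on a shortest path from $i$ to $j$, then
$$\max(d_{ik},d_{jk})<d_{ij}.\tag{2.2}$$

*Proof.* Every shortest path from $i$ to $k$ avoids $j$ and extends to a shortest path from $i$ to $j$. Hence $\operatorname{Path}(i,k)\subsetneq\operatorname{Path}(i,j)$. The same holds for $\operatorname{Path}(j,k)$, and (2.1) applies. □

The Fermat property does not compare an edge with the pairs joining its endpoints to a node equally far from both. We give this missing comparison a name.

**Definition 2.3** (Equidistance Condition). The metric satisfies the equidistance condition if
$$d_{ij}<\max(d_{ik},d_{jk})\quad\text{whenever } ij\in E\text{ and }\operatorname{dist}(k,i)=\operatorname{dist}(k,j).\tag{2.3}$$

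**Remark 2.4.** Condition (2.3) is vacuous for bipartite graphs, where the two distances have different parities.

For triangle-free graphs, it follows from the variational property in the form checked in Appendix A of Lu and Liu (2015). That form requires $d_{jk}>d_e$ for every non-edge $jk$ and every edge $e$ on a path from $k$ to $j$ of length at most $\operatorname{dist}(k,j)+1$. To see the implication, take $i,j,k$ as in (2.3). The pair $jk$ is a non-edge, since otherwise $ijk$ would be a triangle. A shortest path from $k$ to $i$ followed by $ij$ has length $\operatorname{dist}(k,j)+1$, so $d_{ij}<d_{jk}$.

## 3 Method of Graph Estimation

In this section, we express the decisions of MTG by a formula and state the recovery theorem.

### 3.1 Graph Estimation Algorithm

The following is Algorithm 2 of Lu and Liu (2015). As they emphasize, its triangle test uses all visited pairs, including the discarded ones.

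---
**Algorithm 1** Minimum Triangle-free Graph

**Input:** Estimates $\{\widehat d_e\}$.

List the pairs in increasing order of $\widehat d_e$, breaking ties by any fixed rule.

Discard $ij$ if, for some $k\ne i,j$, both $ik$ and $jk$ precede it. Otherwise keep it.

**Output:** The graph $\widehat G$ of kept pairs.

---

For $e=ij$, define
$$m_e=\min_{k\ne i,j}\max(d_{ik},d_{jk}),\qquad \widehat m_e=\min_{k\ne i,j}\max(\widehat d_{ik},\widehat d_{jk}).$$
However ties are broken, the test in Algorithm 1 gives
$$e\text{ is kept if }\widehat d_e<\widehat m_e,\qquad e\text{ is discarded if }\widehat d_e>\widehat m_e.\tag{3.1}$$

### 3.2 Graph Estimation Consistency

**Assumption 3.1** (Fermat Metric). The graph $G$ is connected and triangle-free, and $\{d_e\}$ is a Fermat metric for $G$.

We call the list sorted by the true values $d_e$ the *population list*. The *crucial set* $\mathcal C$ consists of those $(e,f)$ for which flipping the pairs $e$ and $f$, that is, exchanging their places in the population list, changes the output of the algorithm.

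**Assumption 3.2** (Crucial Gap). For some $L_n>0$, we have $|d_e-d_f|>2L_n$ for all $(e,f)\in\mathcal C$.

**Theorem 3.3 (Graph Recovery Consistency).** Let Assumptions 3.1 and 3.2 hold. Suppose that, for every pair $e$ and all $\epsilon\ge L_n$,
$$\mathbb P\big(|\widehat d_e-d_e|>\epsilon\big)\le C_1\exp(-C_2r_n\epsilon^2).\tag{3.2}$$
Put $\delta_n=C_1\binom d2\exp(-C_2r_nL_n^2)$. The output of Algorithm 1 satisfies
$$\mathbb P(\widehat G\ne G)\le\delta_n\ \text{ if (2.3) holds},\qquad \mathbb P(\widehat G=G)\le\delta_n\ \text{ if (2.3) fails}.$$
In particular, suppose that
$$L_n\ge\sqrt{\frac{2(\log d+\log n)}{C_2r_n}}.\tag{3.3}$$
Then $\delta_n\le C_1/(2n^2)$, and $\mathbb P(\widehat G\neq G)\to0$ if and only if (2.3) holds for all large $n$.

**Remark 3.4.** The proof is in Appendix A. The printed assumption of Lu and Liu (2015) asks for a gap of $L_n$ and leaves the constant in (3.3) unspecified. Their proof uses a gap larger than $2L_n$, as we do. Its final display (D.1) needs $C_2r_nL_n^2-4\log d\to\infty$, whereas $\delta_n\to0$ needs only $C_2r_nL_n^2-2\log d\to\infty$. They also write $\mathcal C\subset E\times E$, where $E$ has to be read as the set of all pairs. Section 5.2 justifies these readings.

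## 4 Graph Estimation without the Equidistance Condition

Condition (2.3) can be dropped if a triangle counts only when one of its two earlier sides was kept. This is an undirected version of a pruning rule used in nearest neighbor search (Arya and Mount, 1993; Fu et al., 2019).

---
**Algorithm 2** Modified Minimum Triangle-free Graph

Go through the list of Algorithm 1 in order. Discard $ij$ if, for some $k\ne i,j$, both $ik$ and $jk$ precede it *and at least one of them was kept*. Otherwise keep it.

---

**Theorem 4.1.** Let Assumptions 3.1 and 3.2 hold, where $\mathcal C$ is now the crucial set of Algorithm 2. Under (3.2), the output of Algorithm 2 satisfies $\mathbb P(\widehat G\ne G)\le\delta_n$. In particular, it is consistent under (3.3).

The proof, given in Appendix B, only changes the range of $k$ in the definition of $m_e$.

## 5 Counterexamples to the Printed Statement

The examples in this section are not used in the proofs. To check their gaps, we note that if $d_e\ne m_e$ for all $e$, then no two tied pairs are crucial. Indeed, exchanging tied pairs leaves the list sorted, and (3.1) determines the output on every sorted list.

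### 5.1 Odd Cycles

**Example 5.1** (Ising Model). Consider the Ising model on the five-cycle given by
$$P(\boldsymbol x)\propto(1+sx_1x_5)\prod_{i=1}^4(1+tx_ix_{i+1}),\qquad \boldsymbol x\in\{\pm1\}^5,\quad t=\tfrac12,\quad s=\tfrac16.$$
Expanding the product gives, with $a=|i-j|$,
$$\rho_{ij}:=\mathbb E X_iX_j=\frac{t^a+st^{4-a}}{1+st^4}=\frac{50}{97},\ \frac{28}{97},\ \frac{20}{97},\ \frac{22}{97}\quad\text{for }a=1,2,3,4.$$
The information distance in Example 2.4 of Lu and Liu (2015) equals $d_{ij}=-\log\rho_{ij}$ for this model.

This is a Fermat metric. The only inclusions in (2.1) are those of an edge in a shortest path of length two. For the non-edges $13,24,35$, the required inequality is $28<50$. For $14$ and $25$, it is $20<\min(22,50)$.

The four edges with $a=1$ have the smallest metric value and form no triangle, so they have $d_e<m_e$. The non-edges have $d_e>m_e$ by (2.2). However,
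$$d_{15}>d_{13}=d_{35},$$
so the edge $15$ also has $d_{15}>m_{15}$. Algorithm 1 therefore returns a path on exact input.

Since $d_e\ne m_e$ for all $e$, the crucial gap is a positive constant. With $\widehat d_e=d_e$, $r_n=n$ and $L_n=n^{-1/4}$, the gap and concentration hypotheses hold for all large $n$. This contradicts both Lemma 3.4 and Theorem 3.6 of Lu and Liu (2015). By (3.1), any consistent estimator of the metric also loses the edge $15$ with probability tending to one.

**Remark 5.2.** Every connected non-bipartite graph has a Fermat metric violating (2.3). Fix a node $k$. Some edge $ij$ has both endpoints equally far from $k$, since otherwise the parity of the distance from $k$ would be a proper two-coloring. Give $ij$ weight $|E|$ and all other edges weight one, and let $d_{uv}$ be the total weight of $\operatorname{Path}(u,v)$. Then (2.1) holds. Neither $\operatorname{Path}(i,k)$ nor $\operatorname{Path}(j,k)$ contains $ij$, so (2.3) fails.

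### 5.2 Connectivity, Constants and the Crucial Set

Connectivity is necessary because the output is always connected. For any partition of $V$ into two nonempty parts, the first pair $ij$ crossing it is kept: for each $k$, one of $ik$ and $jk$ also crosses it.

**Example 5.3** (Constants). Let $G$ be a star and $d_{ij}=\gamma\operatorname{dist}(i,j)$ with $\gamma>0$. The crucial gap is $\gamma$. Recovery fails whenever a non-edge comes first in the estimated list.

1. Let $\gamma<2L_n$. Raise every edge by $L_n$ and lower every non-edge by $L_n$. Then (3.2) holds, but a non-edge comes first. Thus the factor 2 in Assumption 3.2 cannot be reduced. No two true edges are crucial here, so $\mathcal C$ cannot be restricted to true edges either.

2. Let $d=r_n=n\ge5$, $L_n=\frac14\sqrt{(\log n)/n}$ and $\gamma=3L_n$. Lower one uniformly chosen non-edge by $4L_n$, so that recovery always fails. The probability in (3.2) is zero for $\epsilon\ge4L_n$. For smaller $\epsilon$, it is at most $\binom{n-1}2^{-1}\le n^{-1}\le e^{-n\epsilon^2}$. Thus the constant in (3.3) cannot be replaced by an arbitrary positive one.

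**Example 5.4** (Meaning of a Flip). It is not enough to define $\mathcal C$ by exchanges of consecutive pairs in the list. On the path with edges $12,23,34$, put $d_e=0$ on the edges and $(d_{13},d_{24},d_{14})=(3,\,3.1,\,3.2)L_n$. No exchange of two consecutive edges or two consecutive non-edges changes the output, so this narrower gap condition holds. Yet lowering $d_{14}$ by $L_n$ makes the algorithm keep $14$.

## 6 Conclusion

MTG decides each pair by comparing $d_e$ with $m_e$, and this comparison always belongs to the crucial set. These two facts give a short proof of the recovery theorem and show exactly when it holds. The only obstruction comes from nodes equidistant from the endpoints of an edge, and it disappears when the triangle test requires a kept side.

## A Proof of Theorem 3.3

*Proof.* Let $E^*=\{e:d_e<m_e\}$.

**Step 1: $E^*=E$ if and only if (2.3) holds.** A shortest path joining the two nodes of a non-edge $e$ has an interior node, so $d_e>m_e$ by (2.2). Now let $ij\in E$ and $k\ne i,j$. If $k$ is closer to one endpoint, say $i$, then $i$ lies on a shortest path from $k$ to $j$, and $d_{ij}<d_{jk}$ by (2.2). For the remaining nodes $k$, the required inequality $d_{ij}<\max(d_{ik},d_{jk})$ is exactly (2.3).

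**Step 2: $|d_e-m_e|>2L_n$ for every pair $e=ij$.** For each $k\ne i,j$, let $f_k$ be the later of $ik$ and $jk$ in the population list, and let $f$ be the earliest of the $f_k$. Then $d_f=m_e$, and $e$ is kept exactly when it precedes $f$. Exchange $e$ and $f$.

- If $e$ preceded $f$, it now follows both $f$ and the third side of their triangle, so it is discarded.
- If $e$ followed $f$, it now precedes every $f_k$, so it is kept.

In both cases the output changes. Hence $(e,f)\in\mathcal C$, and Assumption 3.2 gives the claim.

**Step 3: $\widehat G=(V,E^*)$ with probability at least $1-\delta_n$.** By (3.2) and the union bound, with at least this probability we have $|\widehat d_e-d_e|\le L_n$ for all $e$. Taking maxima and minima preserves this bound, so $|\widehat m_e-m_e|\le L_n$ as well. By Step 2, $\widehat d_e-\widehat m_e$ then has the same nonzero sign as $d_e-m_e$, and (3.1) gives $\widehat G=(V,E^*)$. Together with Step 1, this proves the theorem. □

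## B Proof of Theorem 4.1

*Proof.* For $e=ij$, let $W_e$ be the set of nodes $k\ne i,j$ adjacent in $G$ to $i$ or $j$. It is nonempty because $G$ is connected and $d\ge 3$. Let the *oracle* be Algorithm 1 with $k$ restricted to $W_e$, and restrict the minima defining $m_e$ and $\widehat m_e$ in the same way. The rule (3.1) then holds for the oracle.

On any list, Algorithm 2 returns $G$ if and only if the oracle does. Indeed, as long as all earlier decisions are correct, an earlier pair was kept exactly when it is an edge, so the two procedures apply the same test to the next pair.

If $e=ij$ is a non-edge, the neighbor of $i$ on a shortest path to $j$ lies in $W_e$, so $d_e>m_e$ by (2.2). If $e=ij$ is an edge and $k\in W_e$, say with $ik\in E$, then $k,i,j$ is a shortest path because $G$ is triangle-free. Hence $d_{ij}<d_{jk}$ by (2.2), and so $d_e<m_e$. Thus $E^*=E$.

Both procedures therefore return $G$ on the population list, and by the equivalence above they have the same crucial set. Steps 2 and 3 of Appendix A apply verbatim to the oracle, with $k$ ranging over $W_e$. The oracle, and hence Algorithm 2, returns $G$ with probability at least $1-\delta_n$. □
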